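\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Sparse Finite Element Observations Can Destabilize Couette Flow and Other Shear Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 76E05; Secondary 65M12, 35Q30}
\keywords{Nudging, CDA, predictability horizon, shear flow, instability}

\begin{abstract}
Nudging with exact data is known to reduce the error of one semi-implicit time step, whatever the observation spacing $H$ and the parameter $\chi>0$. We show that these reductions need not accumulate, even for the simplest flows and the usual observation operators. Let the data be the $L^2$ projection onto piecewise constants, or onto continuous piecewise polynomials of any fixed degree, on the uniform right triangle mesh with $1/H$ even. Let the true solution be any smooth steady 2D shear flow along the mesh lines, in a periodic channel or on a torus, whose shear somewhere opposes the tilt of the mesh diagonals. For every $\chi>0$ we prove that the nudged equations are linearly unstable whenever $C_0\sqrt\nu\le H\le H_0$. The constants $C_0$, $H_0$ and a lower bound on the growth rate are independent of $H$ and of the viscosity $\nu$. The scale $\sqrt\nu$ is optimal when $\chi$ is at least the maximum shear. For Couette and Kolmogorov flow, and suitable small initial errors, the data turn an infinite predictability horizon into a finite one, both in continuous time and for the semi-implicit method with small time steps.
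\end{abstract}

\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), corrects a flow simulation by relaxing it toward observations. The true velocity solves the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,
\end{equation}
and is known only through data $I_Hu$ with spacing $H$. The nudged velocity starts from an inexact initial condition and solves
\begin{equation}\label{CDA}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q+\chi I_H(v-u)=f,\qquad \nabla\cdot v=0 .
\end{equation}
Azouani, Olson and Titi \cite{AOT} proved in 2D that $v-u\to0$ exponentially if $\chi$ is large and $H$ is small; see \cite{GNT} for a finite element version. Their conditions are severe at high Reynolds number \cite{CFLS}, and computations can succeed far outside them \cite{GOT}.

Jiang, Layton, Nechingal Raghunathan and Yang \cite{JLRY}, building on \cite{CFL}, proved a result that needs no such conditions. If $(I_H\phi,\phi)\ge0$ for all $\phi$, then one nudged semi-implicit step has a smaller error than the non-nudged step from the same velocity, unless the two steps coincide. They interpret this as a gain in the predictability horizon, expect the gains of successive steps to accumulate, and leave the continuous time case open. They also argue heuristically that an infinite horizon requires $H$ to reach the dissipation range. This suggests that coarser data are at worst of limited use. The simplest test of that suggestion is the following question.

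\begin{center}
\emph{Does a stable laminar flow remain stable when it is nudged toward exact but sparse data?}
\end{center}

We prove that it need not. Let $I_H$ be the $L^2$ projection onto piecewise constants or continuous piecewise polynomials on the uniform right triangle mesh. (The continuous quadratic projection is used in the experiments of \cite{JLRY}.) Take any smooth nonconstant steady 2D shear flow along the mesh lines and any $\chi>0$. For at least one of the two directions of the mesh diagonals, \eqref{CDA} is then unstable on all meshes with $C_0\sqrt\nu\le H\le H_0$ and $1/H$ even. The growth rate stays bounded below as $\nu\to0$. This applies to plane Couette flow and to Kolmogorov flow on the square torus, which are stable at every Reynolds number when no data are used.

The one-step theorem of \cite{JLRY} therefore does not extend to long times, in either continuous or discrete time. The dissipation range heuristic, on the other hand, becomes a theorem for each of these flows. If $\chi$ is fixed and at least the maximum shear, then on fine meshes the condition $H\lesssim\sqrt\nu$ is necessary as well as sufficient for the decay of all errors.

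Earlier negative results known to us, such as \cite{TV} for non-dissipative equations, concern errors that the data fail to remove. Here the data cause the growth. It is classical that damping can destabilize a suitably chosen system \cite{KM}, but in our result the flow, the element and the parameter are all prescribed in advance. The closest phenomenon we know in hydrodynamics is the instability of certain rough perturbations of the inviscid Couette profile \cite{LZ}.

The proof uses the transient growth found by Orr \cite{Orr} and the vortex sheet modes of Case \cite{Case}. An eigenvalue is produced from a logarithmic singularity, as in the Friedrichs model \cite{Fr} and in weak coupling for 2D Schr\"odinger operators \cite{Si}. The passage from an approximate eigenfunction to a true one is in the spirit of \cite{TZ}. The new observation is that finite element data create such a singularity, with a definite sign, for every polynomial degree.

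Section \ref{sec2} states the instability theorem and Section \ref{sec3} proves it. Section \ref{sec4} treats the nonlinear equations and the semi-implicit method. Examples are in Section \ref{sec5} and conclusions in Section \ref{sec6}.

\section{Formulating the Result}\label{sec2}

Let $\Omega=(\R/\Z)\times J$, where $J=(0,1)$ (the channel) or $J=\R/\Z$ (the torus). The true solution is the steady shear flow
\[
u=(U(y),0),\qquad f=(-\nu U''(y),0),\qquad U\in C^\infty(\overline J).
\]
In the channel all velocities equal $u$ on the walls, so errors satisfy the no-slip condition. On the torus errors have mean zero. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. For complex functions the inner product is linear in the first argument.

Let $H=1/N$ with $N$ even. Divide $\Omega$ into squares of side $H$ and cut each along its diagonal of slope $+1$. Fix $r\ge0$. The observation space consists of the piecewise constants on this mesh if $r=0$, and of the continuous piecewise polynomials of degree $r$ if $r\ge1$. The operator $I_H$ is the $L^2$ projection onto this space, applied to each component. It satisfies the hypotheses of both \cite{AOT} and \cite{JLRY}:
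\begin{equation}\label{IH}
(I_H\phi,\phi)=\|I_H\phi\|^2\le\|\phi\|^2,\qquad \|\phi-I_H\phi\|\le \hat CH\|\nabla\phi\|.
\end{equation}

Let $P$ be the Leray projection (onto mean zero fields on the torus) and $A=-P\Delta$ the Stokes operator. The error $\varepsilon=v-u$ satisfies
\begin{equation}\label{err}
\varepsilon_t=L_\chi\varepsilon-P(\varepsilon\cdot\nabla\varepsilon),\qquad
L_\chi=-\nu A-B-\chi PI_H,\qquad Bz=P(U\partial_xz+U'z_2\mathbf e_1).
\end{equation}
The operator $L_\chi$ has domain $D(A)$ and compact resolvent. The case $\chi=0$ is the forecast without data.

\begin{theorem}\label{main}
Suppose $U'(y)<0$ for some $y$. Let $r\ge0$ and $0<\chi_0\le\chi_1<\infty$. There are positive constants $\sigma,C_0,H_0$, depending only on $U,r,\chi_0,\chi_1$, with the following property. If $\nu>0$ and
\begin{equation}\label{range}
\chi_0\le\chi\le\chi_1,\qquad C_0\sqrt\nu\le H\le H_0,\qquad 1/H\text{ is even},
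\end{equation}
then $L_\chi$ has an eigenvalue $\lambda$ with $\re\lambda\ge\sigma$.
\end{theorem}

By reflection in $y$, the same holds with diagonals of slope $-1$ if $U'>0$ somewhere. Thus every nonconstant profile is covered by one of the two meshes, and on the torus by both. Since $H_0$ does not depend on $\nu$, the theorem allows a fixed number of observations at arbitrarily high Reynolds number.

The lower limit on $H$ is optimal up to the constant, by the usual energy argument \cite{AOT,GNT}. Put $S_{\max}=\max|U'|$ and suppose $\chi\ge S_{\max}$ and $\hat C^2S_{\max}H^2\le\nu$. By \eqref{IH},
\[
\frac12\frac{d}{dt}\|\varepsilon\|^2\le\frac{S_{\max}}2\|\varepsilon\|^2-\nu\|\nabla\varepsilon\|^2-\chi\|I_H\varepsilon\|^2\le-\frac{S_{\max}}2\|\varepsilon\|^2 ,
\]
so every error decays exponentially. The same estimate holds for the linearized equation.

\section{Proof of Theorem 2.1}\label{sec3}

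We first describe the mechanism informally. In an inviscid linear shear, a vortex sheet on a horizontal mesh line does not decay. Nudging responds to the sheet with a vorticity source that jumps across that line. Shearing phase-mixes this source, but because of the jump its effect decays only like $1/t$. What remains acts like a multiple of the original sheet, and the multiple is positive when $U'<0$. Since $1/t$ is not integrable, this feedback wins however weak it is.

Lemmas \ref{jump} and \ref{model} make this exact for an unbounded inviscid shear. The rest of the section transfers the eigenvalue to the viscous flow in $\Omega$.

\subsection{Rescaling and notation}
Put $(\theta,s)=(1,0)$ if $r=0$ and $(\theta,s)=(-1,1)$ if $r\ge1$. Since $L_\chi$ commutes with translation by $H$ in $x$, and $N$ is even, we may restrict it to complex fields with $z(x+H,y)=\theta z(x,y)$. All fields in this section have this symmetry.

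Measure lengths in units of $H$ and keep the unit of time. The mesh then has size one, and $U$ and $\nu$ are replaced by
\[
W(y)=U(Hy)/H,\qquad \kappa=\nu/H^2 .
\]
With $M=\|U'\|_{C^2}$ we have $|W'|,|W'''|\le M$ and $|W''|\le MH$. Norms are taken over one column of cells, $\Sigma_N=(0,1)\times NJ$. We also use the infinite column $\Sigma=(0,1)\times\R$. A \emph{row} is a set $j<y<j+1$ with $j\in\Z$.

On either column, let $\mathcal S$ be the space of square integrable scalar finite element functions with the above symmetry, and let $I$ be the orthogonal projection onto $\mathcal S^2$. Let $\{\psi_\alpha\}$ be the nodal basis of $\mathcal S^2$. Each $\psi_\alpha$ is supported in at most two adjacent rows, and each row meets boundedly many of them. Equivalence of norms on a triangle gives
\begin{equation}\label{frame}
C^{-1}\|Iz\|^2\le\sum_\alpha|(z,\psi_\alpha)|^2\le C\|Iz\|^2 ,
\end{equation}
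where $C$ depends only on $r$.

The available Fourier modes are $e^{ikx}$ with $k\in\mathcal K=\{k\in\R:e^{ik}=\theta\}$. Write $\langle k\rangle=1+|k|$ and
\[
\hat h(y)=\int_0^1h(x,y)e^{-ikx}\,dx,\qquad \Pi_kh=\hat h(y)e^{ikx},\qquad D_k=k^2-\partial_y^2 .
\]
For $k\ne0$, a divergence free field in mode $k$ has the form $z_\phi=(\phi',-ik\phi)e^{ikx}$ with $\phi=\phi(y)$. Its vorticity is $(D_k\phi)e^{ikx}$.

Let $h\in\mathcal S^2$ and $k\neq0$. On the row $j<y<j+1$, repeated integration by parts in $x$ gives
\begin{equation}\label{parts}
\hat h(y)=\sum_{m=s}^{r}(ik)^{-m-1}\bigl(a_m(y)+b_m(y)e^{-ik(y-j)}\bigr).
\end{equation}
Here $a_m$ and $b_m$ are the jumps (right minus left) of $\partial_x^mh$ across the vertical edge $x=0$ and the diagonal edge $x=y-j$. They are polynomials in $y-j$ that do not depend on $k$. Their coefficients are bounded by $C$ times the $L^2$ norm of $h$ on the row. In particular,
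\begin{equation}\label{decay}
\|\Pi_kh\|\le C\langle k\rangle^{-1}\|h\|\qquad\text{for all }h\in\mathcal S^2,\ k\in\mathcal K .
\end{equation}

\subsection{The response of the data to a vortex sheet}
We work on $\Sigma$ with $k\in\mathcal K$, $k>0$. For $h\in\mathcal S^2$ the function $\hat h$ is continuous. This is clear for $r\ge1$. For $r=0$, $h(\cdot,y)$ tends to a constant as $y$ tends to an integer from either side, so $\hat h(y)\to0$ there. Hence
\[
Fh=ik\hat h_2-\hat h_1',
\]
the $k$th Fourier coefficient of the curl of $h$, defines a bounded map $F:\mathcal S^2\to L^2(\R)$. Integration by parts gives $(h,z_\phi)=(Fh,\phi)$ for $\phi\in H^1(\R)$. That is,
\[
Iz_\phi=F^*\phi .
\]
Put $Q=FF^*$, and let $g(y)=e^{-k|y|}/(2k)$, so that $D_kg=\delta_0$. Write $[q]=q(0+)-q(0-)$ and $\phi^\sharp(y)=\overline{\phi(-y)}$.

\begin{lemma}\label{jump}
For $\phi\in L^2(\R)$ we have $Q(\phi^\sharp)=(Q\phi)^\sharp$ and
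\begin{equation}\label{Qbound}
\|Q\phi\|+\|Q\phi\|_{L^\infty}\le Ck^{-2s}\|\phi\|,
\end{equation}
where $C$ depends only on $r$. On each row, $Q\phi$ is Lipschitz with constant $C_k\|\phi\|$. Moreover, there is $c_r>0$ such that
\begin{equation}\label{sign}
\im[Qg]=k^{-2-2s}\bigl(c_r+O(1/k)\bigr)\qquad\text{as }k\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{parts}, $\|Fh\|+\|Fh\|_{L^\infty}\le Ck^{-s}\|h\|$, and $Fh$ is Lipschitz on each row with constant $C_k\|h\|$. This gives the bounds on $Q$. The mesh is invariant under $(x,y)\mapsto(-x,-y)$. So $h^\sharp(x,y)=-\overline{h(-x,-y)}$ defines an antiunitary involution of $\mathcal S^2$, and a change of variables gives $F(h^\sharp)=(Fh)^\sharp$. Therefore $F^*$ and $Q$ also commute with $\sharp$.

For $h_1\in\mathcal S$, let $\beta_\pm(h_1)$ be the limit, as $y\to0\pm$, of the jump of $\partial_x^sh_1$ across the line $x=y$. These bounded functionals are real on real functions. Thus $\beta_\pm(h_1)=(h_1,\rho_\pm)$ with \emph{real} $\rho_\pm\in\mathcal S$ that do not depend on $k$.

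We claim that $\rho_+\ne\rho_-$. If $r=0$, let $h_1$ be the indicator of the lower triangle in the row $0<y<1$. Then $\beta_+(h_1)=1$ and $\beta_-(h_1)=0$. If $r\ge1$, let $h_1$ be piecewise linear, equal to $(-1)^m$ at the vertices $(m,1)$ and to zero at all other vertices. Then $\beta_+(h_1)=2$ and $\beta_-(h_1)=0$.

When \eqref{parts} is differentiated, the largest term comes from the exponential with $m=s$. Hence, for $h=(h_1,0)$ and $\pm y>0$,
\begin{equation}\label{Fasym}
Fh(y)=(ik)^{-s}\Bigl((h_1,\rho_\pm)e^{-iky}+O\bigl((|y|+k^{-1})\|h_1\|\bigr)\Bigr).
\end{equation}
For $|y|\ge1$ this follows from the $L^\infty$ bound. Integrating against $g$ gives
\[
(Fh,g)=\frac{(ik)^{-s}}{2k^2}\Bigl(\frac{(h_1,\rho_+)}{1+i}+\frac{(h_1,\rho_-)}{1-i}+O(\|h_1\|/k)\Bigr).
\]
The first component of $F^*g$ is therefore
\begin{equation}\label{Fstar}
(F^*g)_1=\frac{(-ik)^{-s}}{4k^2}\bigl(\rho_++\rho_-+i(\rho_+-\rho_-)+O(1/k)\bigr)\quad\text{in }\mathcal S .
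\end{equation}
Since $\hat h_2$ is continuous, $[Fh]$ depends only on $h_1$. By \eqref{Fasym}, for every $h\in\mathcal S^2$,
\[
[Fh]=(ik)^{-s}\bigl((h_1,\rho_+-\rho_-)+O(\|h_1\|/k)\bigr).
\]
Insert \eqref{Fstar} and take imaginary parts. This gives \eqref{sign} with $c_r=\|\rho_+-\rho_-\|^2/4$.
\end{proof}

\subsection{A growing mode for unbounded shear}
Equation \eqref{modeleq} below is the vorticity form of the eigenvalue problem for the flow $(-Sy,0)$, with no viscosity and with only one Fourier mode retained.

\begin{lemma}\label{model}
Given $\Theta>0$, there is a positive $k\in\mathcal K$ with the following property. For all $\chi,S>0$ with $\chi/S\le\Theta$, there are $\mu>0$ and $\phi\in H^2(\R)$ such that
\begin{equation}\label{modeleq}
(\mu-ikSy)D_k\phi+\chi Q\phi=0,\qquad F^*\phi\ne0 ,
\end{equation}
and $y\phi$, $y\phi'$, $y\phi''$ belong to $L^2(\R)$.
\end{lemma}

\begin{proof}
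Work in the real Hilbert space $X=\{\phi\in L^2(\R):\phi^\sharp=\phi\}$, which contains $g$. For $\mu>0$ and $\phi\in X$ define
\[
\omega=-\frac{\chi Q\phi}{\mu-ikSy},\qquad
\ell_\mu(\phi)=\int_{|y|<1/k}\omega\,dy,\qquad
E_\mu\phi=g*\omega-\ell_\mu(\phi)\,g .
\]
Since $\omega^\sharp=\omega$, the number $\ell_\mu(\phi)$ is real and $E_\mu$ maps $X$ to itself. Both $\ell_\mu$ and $E_\mu$ are norm continuous in $\mu$.

We have $\|g\|_{L^1}=k^{-2}$, $\|g'\|\le1$ and $|\omega|\le\chi|Q\phi|/(kS|y|)$. Splitting the convolution at $|y|=1/k$ and using \eqref{Qbound} gives
\[
\|E_\mu\phi\|\le \|g\|_{L^1}\|\omega\|_{L^2(|y|>1/k)}+\int_{|y|<1/k}\|g(\cdot-y)-g\|\,|\omega(y)|\,dy
\le C\Theta k^{-2-2s}\|\phi\|,
\]
uniformly in $\mu$. For large $k$ we can thus define $\phi_\mu=(1-E_\mu)^{-1}g$. Since $\|g\|=k^{-3/2}/2$,
\[
\|\phi_\mu-g\|\le C\Theta k^{-7/2-2s},\qquad \bigl|[Q\phi_\mu]-[Qg]\bigr|\le C\Theta k^{-7/2-4s}.
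\]
By \eqref{sign} we can fix $k$, depending only on $\Theta$ and $r$, so that
\begin{equation}\label{pos}
\im[Q\phi_\mu]\ge\tfrac12c_rk^{-2-2s}\qquad\text{for all }\mu>0 .
\end{equation}

Now let $\mu\to0$. For $\phi\in X$ we have $[Q\phi]=2i\im Q\phi(0+)$, and $Q\phi$ is Lipschitz on $(0,1)$. Also $\int_0^{1/k}(\mu-ikSy)^{-1}dy=\frac{i}{kS}\log\frac1\mu+O(1)$. Hence
\[
\ell_\mu(\phi)=-2\chi\re\int_0^{1/k}\frac{Q\phi}{\mu-ikSy}\,dy
=\frac{\chi}{kS}\,\im[Q\phi]\,\log\frac1\mu+O(\|\phi\|).
\]
The $\phi_\mu$ are bounded, so \eqref{pos} gives $\ell_\mu(\phi_\mu)\to+\infty$ as $\mu\to0$. As $\mu\to\infty$, $\ell_\mu(\phi_\mu)\to0$. Thus $\ell_\mu(\phi_\mu)=1$ for some $\mu>0$.

For this $\mu$, the function $\phi=\phi_\mu$ satisfies $\phi=g+E_\mu\phi=g*\omega$. So $D_k\phi=\omega$, which is the equation in \eqref{modeleq}. By \eqref{pos}, $F^*\phi\neq0$. Finally, $(1+|y|)\omega\in L^2$ and $g$, $g'$ decay exponentially, which gives the weighted bounds.
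\end{proof}

\subsection{The resolvent without data}
We return to $\Sigma_N$. We shall look for eigenvalues $\lambda=\mu-i\Lambda$, where $\Lambda$ is a large real frequency and $\mu$ lies in
\[
\mathcal O_a=\{\mu\in\mathbb C:\re\mu>a,\ |\mu|<1/a\},\qquad 0<a<1 .
\]
Put $d_k(y)=kW(y)-\Lambda$. Let $R_k=(\lambda-L_0)^{-1}P\Pi_k$, with the inverse taken in mode $k$.

\begin{lemma}\label{res}
There is a constant $C_a$, depending only on $a$ and $M$, with the following property. Let $H\le1/C_a$, $\kappa>0$, $\mu\in\mathcal O_a$, $\Lambda\in\R$ and $k\in\mathcal K$. In the channel, assume $|d_k|\ge C_a$ on both walls. Then $R_k$ exists, and as operators on $L^2$,
\[
\|(1+|d_k|)R_k\|+\|R_k(1+|d_k|)\|\le C_a .
\]
\end{lemma}

\begin{proof}
In mode $k=0$, $L_0=\kappa\partial_y^2$ is self-adjoint and nonpositive. So $\|R_0\|\le1/|\lambda|$, which suffices. Let $k\ne0$, so that $|k|\ge\pi$, and write $d=d_k$. By the Fredholm alternative it is enough to estimate a solution $z=z_\phi\in D(A)$ of
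\begin{equation}\label{reseq}
(\mu+id)z+W'z_2\mathbf e_1-\kappa\Delta z+\nabla p=b ,
\end{equation}
where $b\in L^2$ is in mode $k$. Put $m=\|z\|+\|b\|$. Constants $C$ depend only on $a$ and $M$.

\emph{Step 1: two energy estimates.} Testing \eqref{reseq} with $z$ gives
\begin{equation}\label{en1}
a\|z\|^2+\kappa\|\nabla z\|^2\le M\|z\|^2+\|b\|\|z\|\le Cm^2 .
\end{equation}
Next test with $z_{d\phi}=dz+iW'z_2\mathbf e_1$, which is divergence free and vanishes on the walls, and take imaginary parts. The term $\kappa(\nabla z,d\nabla z)$ is real. The other viscous terms are at most $C\kappa\|\nabla z\|^2$, because $|d'|\le M|k|$ and $|k|\|z\|\le\|\nabla z\|$. Thus $\|dz\|^2\le Cm\|dz\|+Cm^2$, and so
\begin{equation}\label{en2}
\|dz\|\le Cm .
\end{equation}
We now show $\|z\|\le C\|b\|$. If $\kappa k^2\ge M$, this follows from \eqref{en1}. So assume $\kappa k^2<M$.

\emph{Step 2: an estimate without walls.} In the channel case, extend $d$ to $\R$ by constants. On the line or the circle, put $\|q\|_{\pm1}=\|D_k^{\pm1/2}q\|$ and $T=\mu+id+\kappa D_k$. The operator $T^*$ is invertible on $L^2$, and its inverse has norm at most $1/a$. If $T^*\psi=q\in H^1$, then $T^*\psi'=q'+id'\psi$. Hence $\|\psi\|_1\le C\|q\|_1$. By duality,
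\begin{equation}\label{dual}
\|\omega\|_{-1}\le C\|T\omega\|_{-1}\qquad\text{for }\omega\in H^1 .
\end{equation}

\emph{Step 3: localization.} Fix $\zeta_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Let $\zeta=\zeta_0(d/\Gamma)$, with $\Gamma\ge1$ to be chosen. Then $|\zeta^{(j)}|\le C|k|^j/\Gamma$ for $j=1,2,3$. If $|d|\ge2\Gamma$ on the walls, then $\zeta$ vanishes near them. The curl of \eqref{reseq} is
\begin{equation}\label{OS}
TD_k\phi+ikW''\phi=ik\hat b_2-\hat b_1' .
\end{equation}
With brackets denoting commutators, it follows that
\[
TD_k(\zeta\phi)=\zeta(ik\hat b_2-\hat b_1')-ikW''\zeta\phi+(\mu+id)[D_k,\zeta]\phi+\kappa[D_k^2,\zeta]\phi .
\]
We bound the four terms in $\|\cdot\|_{-1}$, using $\|q\|_{-1}\le\|q\|/|k|$ and $\|q'\|_{-1}\le\|q\|$. The first is at most $C\|b\|$ and the second is at most $CH\|z\|$. The function $[D_k,\zeta]\phi=-2\zeta'\phi'-\zeta''\phi$ is pointwise at most $C|k||z|/\Gamma$. So the third is at most $Cm/\Gamma$, by \eqref{en2}. For the fourth, write
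\[
[D_k^2,\zeta]\phi=D_k[D_k,\zeta]\phi-2(\zeta'D_k\phi)'+\zeta''D_k\phi .
\]
This gives the bound $C\kappa|k|\|\nabla z\|/\Gamma$, which is at most $Cm/\Gamma$ by \eqref{en1} and $\kappa k^2<M$.

Since $\|z_{\zeta\phi}\|=\|D_k(\zeta\phi)\|_{-1}$, estimate \eqref{dual} yields $\|z_{\zeta\phi}\|\le C\|b\|+C(H+\Gamma^{-1})m$. By \eqref{en2} we also have $\|z-z_{\zeta\phi}\|\le Cm/\Gamma$. Taking $\Gamma$ large and $H$ small gives $\|z\|\le C\|b\|$. With \eqref{en2}, this bounds $(1+|d|)R_k$.

\emph{Step 4: the adjoint.} The field $z=R_k^*b$ solves \eqref{reseq} with $\mu+id$ replaced by $\bar\mu-id$ and $W'z_2\mathbf e_1$ replaced by $W'z_1\mathbf e_2$. Step 1 applies to it with the same test functions, and $\|R_k^*\|=\|R_k\|\le C$. This bounds $(1+|d|)R_k^*$, and hence its adjoint $R_k(1+|d|)$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose the theorem is false. Then there is a sequence of parameters with
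\[
H\to0,\qquad\kappa\to0,\qquad\chi\to\chi_*\in[\chi_0,\chi_1],
\]
along which the largest real part of an eigenvalue of $L_\chi$ has upper limit at most zero. All limits below are along this sequence or a subsequence, and constants are uniform along it.

\emph{Step 1: choice of the frequency.} Choose a compact interval $J_0\subset J$ of positive length on which $U'\le-S_0<0$. Let $k_0$ be given by Lemma \ref{model} for $\Theta=\chi_1/S_0$. Shrink $J_0$ so that $U\ne0$ on $J_0$. In the channel, shrink it further so that $k_0U(J_0)$ avoids the closed discrete set $\mathcal KU(0)\cup\mathcal KU(1)$.

The candidate frequencies are $\Lambda_j=k_0W(j)$ for integers $j$ with $Hj\in J_0$. There are at least $cN$ of them, and they are at least $k_0S_0$ apart. In the channel, each of them gives $|d_k|\ge cN$ on the walls for all $k\in\mathcal K$.

Let $\delta_{k,\alpha}(\Lambda)$ be the minimum of $|kW-\Lambda|$ over the rows that support $\psi_\alpha$. Put
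\[
n_k(\Lambda)=\sum_\alpha\bigl(1+\delta_{k,\alpha}(\Lambda)\bigr)^{-2}.
\]
On those rows $kW$ ranges over an interval of length at most $2M|k|$. Hence $\sum_j(1+\delta_{k,\alpha}(\Lambda_j))^{-2}\le C\langle k\rangle$ for each $\alpha$. There are $O(N)$ indices $\alpha$, so the average of $n_k(\Lambda_j)$ over $j$ is at most $C\langle k\rangle$. By the Cauchy--Schwarz inequality, the average of $n_k(\Lambda_j)^{1/2}$ is at most $C\langle k\rangle^{1/2}$. We can therefore choose $j$ so that $\Lambda=\Lambda_j$ satisfies
\begin{equation}\label{count}
\sum_{k\in\mathcal K}\langle k\rangle^{-2}n_k(\Lambda)^{1/2}\le C .
\end{equation}

Pass to a subsequence with $Hj\to y_*\in J_0$, and put $S=-U'(y_*)$. Let $\mu_*>0$ and $\phi_*$ be given by Lemma \ref{model} for $k_0$, $\chi_*$ and $S$, normalized so that $\|F^*\phi_*\|=1$. Put $\mu_1=M+2\chi_1$, and fix $a$ so that $\mu_*,\mu_1\in\mathcal O_a$. For large $N$, Lemma \ref{res} applies to every $k\in\mathcal K$ and every $\mu\in\mathcal O_a$.

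\emph{Step 2: reduction to a matrix.} On the finite dimensional space $\mathcal S^2$ over $\Sigma_N$, define
\[
G(\mu)=\chi I(\mu-i\Lambda-L_0)^{-1}P=\chi\sum_{k\in\mathcal K}IR_k .
\]
This is analytic in $\mathcal O_a$. Suppose $h+G(\mu)h=0$ with $h\ne0$. Then $z=-\chi(\mu-i\Lambda-L_0)^{-1}Ph$ satisfies $Iz=h$, and so $L_\chi z=(\mu-i\Lambda)z$. It therefore suffices to show that $1+G$ is singular at points that converge to $\mu_*$.

By Lemma \ref{res} and \eqref{decay},
\[
|(R_kb,\psi_\alpha)|=|(R_kb,\Pi_k\psi_\alpha)|\le C\langle k\rangle^{-1}(1+\delta_{k,\alpha})^{-1}\|b\| .
\]
By \eqref{frame}, the Hilbert--Schmidt norm of $IR_k$ on $L^2$ is then at most $C\langle k\rangle^{-1}n_k^{1/2}$. Since $R_k=R_k\Pi_k$, restriction to $\mathcal S^2$ gains another factor $C\langle k\rangle^{-1}$ by \eqref{decay}. So \eqref{count} gives
\begin{equation}\label{HSb}
\|G(\mu)\|_{\HS}\le C\qquad\text{for }\mu\in\mathcal O_a .
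\end{equation}
Also $\re(L_0z,z)\le M\|z\|^2$, so $\|G(\mu_1)\|\le1/2$.

\emph{Step 3: an approximate null vector.} We show that the smallest singular value of $1+G(\mu_*)$ tends to zero. Translate $y$ so that the mesh line $y=j$ becomes $y=0$. Then $d_{k_0}(y)\to-k_0Sy$ locally uniformly. In this step $F$ and $z_\phi$ refer to mode $k_0$.

Let $\eta>0$. By approximating $\phi_*$ and $F^*\phi_*$ on $\Sigma$, we find $\phi\in C_c^\infty(\R)$ and $h\in\mathcal S^2$, supported in finitely many rows, with
\[
\tfrac12\le\|h\|\le2,\qquad\|F^*\phi-h\|\le\eta,\qquad\|(\mu_*-ik_0Sy)D_{k_0}\phi+\chi_*Fh\|\le\eta .
\]
For large $N$ we may regard $z_\phi$ and $h$ as fields on $\Sigma_N$. The nonzero numbers $(z_\phi-h,\psi_\alpha)$ are the same on both columns. So \eqref{frame} gives $\|Iz_\phi-h\|\le C\eta$ on $\Sigma_N$.

Consider the field
\[
b=(\mu_*-i\Lambda-L_0)z_\phi+\chi P\Pi_{k_0}h .
\]
As in \eqref{OS}, its vorticity is $e^{ik_0x}$ times
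\[
(\mu_*+id_{k_0}+\kappa D_{k_0})D_{k_0}\phi+ik_0W''\phi+\chi Fh .
\]
Since $\kappa\to0$ and $|W''|\le MH$, this has norm at most $2\eta$ for large $N$. The field $b$ is in mode $k_0$, is divergence free and is tangent to the walls. Hence $\|b\|\le2\eta/k_0$. Applying $R_{k_0}$ gives $\|z_\phi+\chi R_{k_0}h\|\le C\eta$, and therefore
\[
\|h+\chi IR_{k_0}h\|\le C\eta .
\]

For $k\ne k_0$ we have $|d_k(y)|\ge|k-k_0||W(0)|-M|k||y|$. Here $|W(0)|\ge cN$ and $|k|\le C|k-k_0|$. So, for large $N$, $|d_k|\ge cN$ on the rows that support $h$, uniformly in $k\neq k_0$. The second bound in Lemma \ref{res} gives $\|R_kh\|\le C\|\Pi_kh\|/N$. By orthogonality of the modes, $\|\sum_{k\ne k_0}R_kh\|\le C/N$.

Altogether $\limsup\|h+G(\mu_*)h\|\le C\eta$, with $C$ independent of $\eta$. This proves the claim.

\emph{Step 4: a true null vector.} Let $Z(\mu)=\det(1+G(\mu))\,e^{-\operatorname{tr}G(\mu)}$ be Carleman's regularized determinant. If $t_i$ are the singular values of $1+G$, then $\sum(t_i^2-1)=2\re\operatorname{tr}G+\|G\|_{\HS}^2$. Thus
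\[
|Z|^2=e^{\|G\|_{\HS}^2}\prod_it_i^2e^{1-t_i^2},
\]
and every factor in the product is at most one. By \eqref{HSb}, the functions $Z$ are uniformly bounded on $\mathcal O_a$. By Step 3, $Z(\mu_*)\to0$.

The eigenvalues $\tau_i$ of $G(\mu_1)$ satisfy $|\tau_i|\le1/2$ and $\sum|\tau_i|^2\le\|G(\mu_1)\|_{\HS}^2$. Since $|\log(1+\tau)-\tau|\le|\tau|^2$ for $|\tau|\le1/2$, we get $|Z(\mu_1)|\ge e^{-C}$.

By Montel's theorem, a subsequence of the $Z$ converges locally uniformly on the connected set $\mathcal O_a$. The limit vanishes at $\mu_*$ but not at $\mu_1$. By Hurwitz's theorem, the $Z$ have zeros that converge to $\mu_*$. So $L_\chi$ has eigenvalues whose real parts converge to $\mu_*>0$. This is a contradiction.
\end{proof}

\section{The nonlinear and time discrete cases}\label{sec4}

We return to the original variables. The semi-implicit method of \cite{JLRY} is $\nabla\cdot v^{n+1}=0$ and
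\begin{equation}\label{scheme}
\frac{v^{n+1}-v^n}{\Delta t}+v^n\cdot\nabla v^n-\nu\Delta v^{n+1}+\chi I_H(v^{n+1}-u)+\nabla q^{n+1}=f .
\end{equation}
The steady flow $u$ solves it exactly. For either \eqref{CDA} or \eqref{scheme}, let $w$ denote the solution with $\chi=0$. For a tolerance $\delta$, the predictability horizon $T_P$ of a forecast is the infimum of the times at which its $L^2$ error exceeds $\delta$. In the discrete case, times are multiples of $\Delta t$.

We use the following standard linearization principle; compare \cite[Chapter 5]{He} and \cite{GS}.

\begin{lemma}\label{maps}
Let $Y$ be a real Banach space continuously embedded in $L^2$. Suppose $\Phi(x)=Tx+O(\|x\|_Y^2)$ in $Y$ near $0$, where $T$ is a compact linear operator with spectral radius $\varrho$. Let $x_{n+1}=\Phi(x_n)$.
\begin{enumerate}
\item If $\varrho<1$, there are $C$ and $\varrho_1<1$ such that $\|x_n\|_Y\le C\varrho_1^n\|x_0\|_Y$ for all small $x_0$.
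\item If $\varrho>1$, there are $z_0\in Y$ and $\delta>0$ with the following property. For all small $\eta>0$, the orbit of $x_0=\eta z_0$ has $\|x_n\|>\delta$ for some $n\le\log(1/\eta)/\log\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use an equivalent norm in which $\|T\|<1$. For (2), let $z_0$ be the real part of an eigenvector for an eigenvalue of modulus $\varrho$. Choose the eigenvector real if the eigenvalue is real. Then $\varrho^{-n}T^nz_0$ is bounded in $Y$ and bounded away from zero in $L^2$. Since $\|T^n\|\le C\varrho^{3n/2}$,
\[
\|x_n-\eta T^nz_0\|_Y\le C\sum_{m<n}\varrho^{3(n-m)/2}\|x_m\|_Y^2 .
\]
By induction, the right side is at most $C(\eta\varrho^n)^2$ as long as $\eta\varrho^n\le\delta_0$, for a small fixed $\delta_0<1$. Decrease $\delta_0$ if necessary. At the last such $n$ we then have $\|x_n\|\ge c\delta_0/\varrho$.
\end{proof}

\begin{theorem}\label{horizon}
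Assume the hypotheses of Theorem \ref{main} and \eqref{range}. Assume also that every eigenvalue of $L_0$ has negative real part. Consider either \eqref{CDA}, or \eqref{scheme} with $\Delta t$ sufficiently small. There are a real field $z_0\in D(A)$ and constants $\delta,\gamma,C>0$ such that, for all small $\eta>0$, the solutions with $v(0)=w(0)=u+\eta z_0$ satisfy
\[
\|w(t)-u\|\le C\eta e^{-\gamma t}\quad\text{for all }t\ge0,\qquad
\|v(t)-u\|>\delta\quad\text{for some }t\le\frac2\sigma\log\frac1\eta .
\]
Thus $T_P=\infty$ without data, and $T_P\le(2/\sigma)\log(1/\eta)$ with data. Here $\sigma$ is the constant of Theorem \ref{main}. The bound on $\Delta t$ may depend on $U,r,\nu,H,\chi$, and $z_0,\delta,\gamma,C$ may depend on these and on $\Delta t$.
\end{theorem}

\begin{proof}
Take $Y=D(A^{3/4})$, which embeds in $H^1\cap L^\infty$. The nonlinearity in \eqref{err} is a bounded quadratic map from $Y$ to $L^2$, and $L_\chi$ generates a compact analytic semigroup. By variation of constants, the time one map of \eqref{err} satisfies the hypothesis of Lemma \ref{maps} with $T=e^{L_\chi}$. The spectral radius is less than one without data and at least $e^\sigma$ with data. This proves the continuous time statement.

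For \eqref{scheme}, put $A_\chi=\nu A+\chi PI_H$. The error satisfies
\[
\varepsilon^{n+1}=(1+\Delta tA_\chi)^{-1}\bigl(\varepsilon^n-\Delta tB\varepsilon^n-\Delta tP(\varepsilon^n\cdot\nabla\varepsilon^n)\bigr).
\]
This map also satisfies the hypothesis of Lemma \ref{maps}. Write a nonzero complex number as $\zeta=(1-\lambda\Delta t)^{-1}$. It is an eigenvalue of the linear part exactly when
\begin{equation}\label{pencil}
\lambda z+A_\chi z+(1-\lambda\Delta t)Bz=0\quad\text{for some }z\ne0 .
\end{equation}

First let $\chi=0$, and suppose there are eigenvalues with $|\zeta|\ge1$ along a sequence $\Delta t\to0$. Then $|1-\lambda\Delta t|\le1$ and $\re\lambda\ge0$. Normalize $\|z\|=1$ and test \eqref{pencil} with $z$. This gives
\[
\max\bigl(|\lambda|,\nu\|\nabla z\|^2\bigr)\le\bigl|\lambda+\nu\|\nabla z\|^2\bigr|\le C\|\nabla z\| .
\]
So $\lambda$ and $\|\nabla z\|$ are bounded. By compactness, $L_0$ has an eigenvalue with nonnegative real part, contrary to assumption. Hence $\varrho<1$ for small $\Delta t$.

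Now let $\chi>0$, and let $\lambda_*$ be the eigenvalue given by Theorem \ref{main}. The operators
\[
K_{\Delta t}(\lambda)=1+A_\chi^{-1}\bigl(\lambda+(1-\lambda\Delta t)B\bigr)
\]
on $Y$ are compact perturbations of the identity and are analytic in $\lambda$. As $\Delta t\to0$ they converge in norm to $K_0(\lambda)$, locally uniformly. Take a small closed disc about $\lambda_*$ on whose boundary $K_0$ is invertible. If $K_{\Delta t}$ were invertible on the whole disc along a sequence $\Delta t\to0$, the maximum principle would bound $K_{\Delta t}(\lambda_*)^{-1}$ uniformly. Then $K_0(\lambda_*)$ would be invertible, which it is not. So \eqref{pencil} has solutions with $\lambda\to\lambda_*$. Hence $\varrho\ge|1-\lambda\Delta t|^{-1}\ge e^{\sigma\Delta t/2}$ for small $\Delta t$, and Lemma \ref{maps} completes the proof.
\end{proof}

There is no conflict with the theorem of \cite{JLRY}, whose proof applies to the boundary conditions used here. At every step, $v^{n+1}$ is at least as accurate as the non-nudged step \emph{from $v^n$}, in the norm $(\|\cdot\|^2+\nu\Delta t\|\nabla\cdot\|^2)^{1/2}$. Theorem \ref{horizon} shows that always taking the more accurate step can lead away from $u$, while never taking it leads to $u$.

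\section{Examples}\label{sec5}

\subsection{Plane Couette flow}
Take $U=1-y$ in the channel, so that $f=0$. Romanov \cite{Ro} proved that for every $\nu>0$ and every wavenumber, all eigenvalues of the NSE linearized about this flow, with no-slip walls, have negative real part. Theorems \ref{main} and \ref{horizon} therefore both apply, for every degree $r$ and every $\chi>0$, in the range \eqref{range}.

\subsection{Kolmogorov flow}
Take $U=\sin2\pi y$ on the torus. Marchioro \cite{Ma} proved that for every $\nu>0$ this flow attracts all mean zero solutions of \eqref{NSE}. The spectral hypothesis of Theorem \ref{horizon} is also classical \cite{MS,Ma}, and we recall why it holds.

If $z$ has vorticity $\omega=-\Delta\psi$, then $Bz$ has vorticity $U\partial_x(\omega-4\pi^2\psi)$. Hence $\re(Bz,(A-4\pi^2)z)=0$. Suppose $L_0z=\lambda z$ with $\re\lambda\ge0$. Testing with $(A-4\pi^2)z$ gives
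\[
\sum_{\xi\in2\pi\Z^2\setminus\{0\}}\bigl(\re\lambda+\nu|\xi|^2\bigr)\bigl(|\xi|^2-4\pi^2\bigr)|z_\xi|^2=0 ,
\]
where $z_\xi$ are the Fourier coefficients of $z$. So $Az=4\pi^2z$ and $Bz=0$. Then $(\lambda+4\pi^2\nu)z=0$, which forces $z=0$.

For fixed $\chi\ge2\pi$ and small $\nu$, success is therefore not monotone in the amount of data. With no data, every error decays. With $N^2$ between $H_0^{-2}$ and $C_0^{-2}\nu^{-1}$, some arbitrarily small errors grow. With $N^2\ge2\pi\hat C^2\nu^{-1}$, every error decays again.

The type of data also matters. If $I_H$ is replaced by a projection onto Fourier modes, the first factor in the sum only gains a nonnegative term. So Fourier data never make this flow linearly unstable.

\subsection{Cell averages}
For $r=0$ the sign in \eqref{sign} can be checked in closed form. Let $k\in2\pi\Z$ be positive, and put
\[
p_j=\int_j^{j+1}\phi\,dy,\qquad q_j=\int_j^{j+1}\phi\, e^{iky}\,dy .
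\]
These are the means of the stream function over the vertical and diagonal edges of row $j$. By the divergence theorem, $Iz_\phi$ equals $2(q_j,q_j-p_j)$ on the lower triangle and the opposite vector on the upper one. Hence, on that row,
\[
Q\phi=4(p_j-q_j)+4(2q_j-p_j)e^{-iky}.
\]
Thus $[Q\phi]=4(q_0-q_{-1})$. For $\phi=g$ this gives $[Qg]=2i(1-e^{-k})/k^2$, so the constant in \eqref{sign} equals $2$.

\section{Conclusions}\label{sec6}

The error decrease of \cite{JLRY} holds for all $H$ and $\chi$, but it is a statement about one step. Over long times, standard finite element data with $C_0\sqrt\nu\le H\le H_0$ can create exponential error growth in flows that have none. A general theorem asserting that nudging lengthens the predictability horizon must therefore exclude these flows or these meshes. For the flows and operators of Theorem \ref{main}, with fixed $\chi\ge S_{\max}$ and $H\le H_0$, the resolution required by the energy method is of the correct order.

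The result has limits. The proof gives no values for $\sigma$, $C_0$ or $H_0$. The growth rate comes from a logarithm and may be very small, so the instability need not be visible in a given computation. The tolerance $\delta$ in Theorem \ref{horizon} is not shown to be uniform in $\nu$. We have not treated meshes coarser than $H_0$, parameters $\chi$ that grow as $\nu\to0$, long gaps between observations, or discretization of the velocity in space. It would be interesting to know whether the same instability occurs on unstructured meshes and for flows with curved streamlines.

\end{document}
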